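\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage{thmtools,thm-restate}
\usepackage[dvipsnames]{xcolor}
\usepackage[colorlinks,linkcolor=blue,citecolor=ForestGreen]{hyperref}

\declaretheorem[name=Theorem,numberwithin=section]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}

\newenvironment{protocolalgorithm}
  {\floatname{algorithm}{Protocol}\begin{algorithm}}
  {\end{algorithm}\floatname{algorithm}{Algorithm}}
\algnewcommand\Input{\item[\textbf{Input:}]}

\newcommand{\gF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\gU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}

\title{A Short Proof of the Regret Bound for \\ Online Market Making with Limit Order Book}
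\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A market maker repeatedly quotes a bid and an ask to traders with i.i.d.\ valuations, faces market prices set by an adaptive adversary, and sees a valuation only when it falls between the quotes. In this limit order book model, \citet{vischi} proved that a pair of exponential-weights learners has regret $\gO(\sqrt{T}\log(T/\delta))$ with probability $1-\delta$. Their proof splits the regret into five terms, which it controls with a second-order bound for exponential weights and three concentration arguments. We give a short, self-contained proof of the same theorem, for the same algorithm and parameters, that needs no such decomposition. We first separate the bid from the ask. A one-round computation then shows that the exponential of the regret against a price, divided by the probability that the algorithm gives to that price, is a supermartingale up to a deterministic factor. Since probabilities are at most one, Markov's inequality finishes the proof.
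\end{abstract}

\section{Introduction}

A market maker stands ready to buy an asset at one price and to sell it at a higher one. It has to commit to both prices without knowing what the next trader will accept or what the asset will be worth afterwards. The quotes also decide what it gets to see, so each choice affects the quality of later ones. Online learning treats this as a game of $T$ rounds, in which the market maker tries to earn almost as much as the best constant pair of quotes. The shortfall is its regret.

\citet{cesabianchi24} analyze this game when the market maker learns only the market price and the direction of the trade, if there is one. The best possible regret is then of order $T^{2/3}$, even for smooth and independent stochastic prices and valuations. \citet{maran} add the information held in a limit order book: a trader who does not trade discloses their valuation. For i.i.d.\ valuations, they obtain regret $\widetilde{\gO}(\sqrt T)$ against stochastic market prices and expected regret $\widetilde{\gO}(T^{2/3})$ against an oblivious adversary.

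\citet{vischi} close the gap between these two rates. Their main result, Theorem~4.3, bounds the regret by $\gO(\sqrt T\log(T/\delta))$ with probability $1-\delta$, for adaptively chosen market prices and with no smoothness assumption on the valuations. Their algorithm is simple: two learners each draw a price, and the two prices are posted in sorted order. Most of the analysis goes into passing from estimated losses to true ones. It starts from a pathwise second-order bound on the estimated regret, bounds the bias and the second moment of the estimates, and then proves separate tail bounds for the comparator's estimates, the learner's estimates and the learner's draws. This prompts the following question:

\begin{quote}
\centering
\emph{Can the tail of the true regret be bounded directly, without first bounding the estimated regret?}
\end{quote}

We show that it can. A single supermartingale does the work of all these steps.

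\subsection{Original Contributions}

Our contribution is a new proof. The theorem and the algorithm, including the idea of sorting two independent draws, belong to \citet{vischi}.
\begin{itemize}
    \item \textbf{One supermartingale in place of the regret decomposition.}
    Let $R_t(x)$ be the regret of one learner against a price $x$, let $w_{t+1}(x)$ be the probability it then gives to $x$, and let $\eta$ be its learning rate. We show that the mean of $e^{\eta R_t(x)}/w_{t+1}(x)$ grows by a factor of at most $e^{C\eta^2}$ per round, where $C$ is logarithmic in $1/\eta$ (Lemma~\ref{lem:super}). This replaces Lemmas~B.1, B.2 and~B.3 of \citet{vischi}, as well as the Hoeffding bound and the five-term decomposition in the proof of their theorem.

    \item \textbf{Each learner is analyzed alone.}
    Wherever the other draw falls, a price is observed if one's own draw lands on the opposite side of it. The observation probabilities can therefore be bounded using only one's own distribution (Lemma~\ref{lem:cover}). The two grids are never merged, and their disjointness plays no role.

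    \item \textbf{The full theorem, with explicit constants.}
    The bound holds for every $\delta$, against an adaptive adversary, and with the original parameters and logarithmic factor (Theorem~\ref{th:main}). We invoke no regret bound and no tail inequality other than Markov's.
\end{itemize}

Table~\ref{tab:comparison} sets the two proofs side by side. The full-feedback bound and the impossibility result of \citet{vischi} are separate statements, which we do not revisit.

\begin{table}[t]
\caption{Ingredients of the two proofs of the $\gO(\sqrt T\log(T/\delta))$ bound.}
\label{tab:comparison}
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|cc}
\toprule
\textbf{Ingredient} & \citet{vischi} & \textbf{This Proof}\\
\midrule
Pathwise bound on the estimated regret & second-order & not needed\\
Second moments of the loss estimates & needed & not needed\\
Decomposition of the regret on the grids & five terms & not needed\\
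Martingale arguments & three & one\\
Observation probabilities & on the merged grid & one learner at a time\\
Sorting the draws & case analysis on the valuation & one identity\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

Regret minimization for market making goes back to \citet{abernethy}. Besides the three papers above, recent work treats inventory constraints \citep{maraninventory} and persistent orders \citep{cesabianchi26}. These are different models, and we know of no other proof of the theorem of \citet{vischi}.

Each of the two learners runs Exp3 \citep{auer} with the implicit exploration estimator of \citet{kocak}. \citet{neu} showed that this estimator yields high-probability bounds, and the first inequality in~\eqref{eq:scalar} below is a form of his key estimate. Given the other draw, a learner faces a directed feedback graph of independence number at most two. One could thus derive a $\widetilde\gO(\sqrt T)$ bound for a variant of the algorithm from the general theorems of \citet{neu} or \citet{luo}. That route only moves the work, since those theorems rest on a similar decomposition and on an additional graph-theoretic lemma.

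The closest precedent for our method is due to \citet{foster}. The ratio $w_t(x)/w_{t+1}(x)$ is the exponential term in their high-probability exploration-by-optimization objective, so the principle that its conditional mean controls the tail of the regret is already in their work. They choose estimators by solving a minimax problem in each round, and their regret is averaged over the learner's current draw. We bound the ratio by hand for implicit exploration and absorb the draw into the same inequality. Reciprocal softmax weights also give a supermartingale in the analysis of policy gradient by \citet{lattimore}.

Two smaller devices come from pricing and auctions. Rounding a price in the direction that preserves trades is standard in posted pricing \citep{kleinberg}. The integral comparison in Lemma~\ref{lem:cover} is used for one-sided feedback by \citet{cesabianchi17}, and also by \citet{vischi}.

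\section{Preliminaries}

We work in the model of \citet{vischi}, shown in Protocol~\ref{prot}. In round $t$, the learner chooses an ask and a bid $(A_t,B_t)$ in $\gU=\{(a,b)\in[0,1]^2: a\ge b\}$. The trader has a valuation $V_t\in[0,1]$, and the asset has a market price $M_t\in[0,1]$. A pair $(a,b)$ earns $u_t(a,b)=u_t^A(a)+u_t^B(b)$, where
\[
u_t^A(a)=(a-M_t)\,\ind{V_t>a},\qquad u_t^B(b)=(M_t-b)\,\ind{V_t\le b}.
\]

\begin{protocolalgorithm}[!htp]
\caption{Market making with limit order book feedback}
\label{prot}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
  \State The adversary fixes $M_t$, and $V_t$ is drawn; both are hidden
  \State The learner quotes $(A_t,B_t)\in\gU$ and earns $u_t(A_t,B_t)$
  \State The learner is told $M_t$, $\ind{V_t\le B_t}$ and $\ind{V_t>A_t}$
  \State If $B_t<V_t\le A_t$, the learner is also told $V_t$
\EndFor
\end{algorithmic}
\end{protocolalgorithm}

The valuations are i.i.d.\ with an unknown c.d.f.\ $F$. Like \citet{vischi}, we assume $F(0)=0$; the end of Section~\ref{sec:lob} explains how to drop this. The adversary is adaptive: $M_t$ may depend on everything that happened before round $t$, including hidden valuations and the learner's past draws. Let $\gF_t$ be generated by that past together with $M_t$, and write $\E_t$ and $\Prob_t$ for conditioning on $\gF_t$. The valuation $V_t$ and the learner's fresh randomness in round $t$ are independent of each other and of $\gF_t$.

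\subsection{Performance Metric}

Averaging over the current valuation gives $U_t(a,b)=U_t^A(a)+U_t^B(b)$, where
\[
U_t^A(a)=(a-M_t)(1-F(a)),\qquad U_t^B(b)=(M_t-b)F(b).
\]
The regret, as in Equation~(1) of \citet{vischi}, is the random variable
\[
R_T=\sup_{(a,b)\in\gU}\ \sum_{t=1}^T\big(U_t(a,b)-U_t(A_t,B_t)\big).
\]
For each side $s\in\{A,B\}$, we turn utilities into losses with values in $[0,1]$:
\[
\ell_t^s(x)=\frac{1-u_t^s(x)}{2},\qquad \bar\ell_t^s(x)=\E_t[\ell_t^s(x)]=\frac{1-U_t^s(x)}{2}.
\]

\section{Warm up: Separating the Bid from the Ask}\label{sec:warm}

We begin with a deterministic reduction to two finite problems. For an integer $K\ge1$, take the grids of \citet{vischi},
\[
\gG_A=\Big\{\tfrac{i+1/2}{K}:0\le i<K\Big\}\cup\{0\},\qquad
\gG_B=\Big\{\tfrac{i+1/4}{K}:0\le i<K\Big\}\cup\{1\}.
\]
Each has $K+1$ points. Any price in $[0,1]$ can be rounded down to $\gG_A$, or up to $\gG_B$, by moving it at most $1/K$. We use nothing else about them.

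Suppose that in each round side $s$ proposes a price $X_t^s\in\gG_s$, and the proposals are posted in sorted order:
\begin{equation}\label{eq:sort}
A_t=\max\{X_t^A,X_t^B\},\qquad B_t=\min\{X_t^A,X_t^B\}.
\end{equation}
The regret of side $s$ against $x\in\gG_s$ after $t$ rounds is
\[
R_t^s(x)=\sum_{\tau=1}^t\big(\bar\ell_\tau^s(X_\tau^s)-\bar\ell_\tau^s(x)\big).
\]

\begin{restatable}{lemma}{lemReduce}\label{lem:reduce}
For all market prices and all proposals, the quotes~\eqref{eq:sort} satisfy
\[
R_T\le\frac{2T}{K}+2\max_{x\in\gG_A}R_T^A(x)+2\max_{x\in\gG_B}R_T^B(x).
\]
\end{restatable}

This takes the place of Lemmas~3.1 and~3.2 of \citet{vischi}. Sorting can only help, because $U_t^A(z)-U_t^B(z)=z-M_t$ increases with $z$. Rounding a bid up or an ask down loses no trade and gives away at most $1/K$ per round. The proof is in Appendix~\ref{app:warm}.

\section{The Limit Order Book Case}\label{sec:lob}

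It remains to bound $R_T^s(x)$ for one side $s$ and one grid point $x$.

\subsection{Algorithm}

Algorithm~\ref{alg} restates the algorithm of \citet[Section~4.1]{vischi}. For $x\in\gG_s$, it uses
\begin{equation}\label{eq:est}
O_t(x)=\ind{x\in[B_t,A_t]\cup\{0,1\}},\qquad Q_t(x)=\E_t[O_t(x)],\qquad
\hat\ell_t^s(x)=\frac{O_t(x)\,\ell_t^s(x)}{Q_t(x)+\beta}.
\end{equation}

\begin{algorithm}[!htp]
\caption{Two exponential-weights learners with sorted draws \citep{vischi}}
\label{alg}
\begin{algorithmic}[1]
\Input horizon $T$, grid parameter $K$, learning rate $\eta$, implicit exploration parameter $\beta$
\State Let $w_1^s$ be uniform on $\gG_s$, for $s\in\{A,B\}$
\For{$t=1,\dots,T$}
  \State Sample $X_t^A\sim w_t^A$ and $X_t^B\sim w_t^B$ independently, and post the quotes~\eqref{eq:sort}
  \State Compute the estimates~\eqref{eq:est} from the feedback
  \State Let $w_{t+1}^s(x)\propto w_t^s(x)\exp\big(-\eta\hat\ell_t^s(x)\big)$ on $\gG_s$, for $s\in\{A,B\}$
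\EndFor
\end{algorithmic}
\end{algorithm}

The feedback suffices to compute the estimates. Since $M_t$ is revealed, $\ell_t^s(x)$ is known as soon as $\ind{V_t\le x}$ is. For $x\in[B_t,A_t]$, this indicator is $1$ if $V_t\le B_t$ and $0$ if $V_t>A_t$, and otherwise $V_t$ itself is revealed. It is $1$ at $x=1$, and almost surely $0$ at $x=0$. Finally, $Q_t(x)$ is determined by $w_t^A$ and $w_t^B$. Note that $Q_t(x)\ge w_t^s(x)>0$ for $x\in\gG_s$.

\subsection{Theoretical Results}

The first lemma says that a learner puts little weight on prices that are rarely observed. It is a one-learner counterpart of Lemma~4.2 of \citet{vischi}, and it holds because $Q_t(x)$ is at least the smaller of the two tails of $w_t^s$ at $x$.

\begin{restatable}{lemma}{lemCover}\label{lem:cover}
For every round $t$, side $s$ and $\gamma>0$,
\[
\sum_{x\in\gG_s}\frac{w_t^s(x)}{Q_t(x)+\gamma}\le2\log\Big(1+\frac1\gamma\Big).
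\]
\end{restatable}

The second lemma is the main step.

\begin{restatable}{lemma}{lemSuper}\label{lem:super}
Let $\eta=\beta\in(0,1]$ and $C=3+4\log(1+1/\eta)$. For every side $s$ and every $x\in\gG_s$, the process
\[
S_t=\frac{\exp\big(\eta R_t^s(x)-C\eta^2t\big)}{w_{t+1}^s(x)}
\]
satisfies $\E_t[S_t]\le S_{t-1}$ for $t=1,\dots,T$.
\end{restatable}

To see why this should hold, suppose that in some round the mean loss of the learner exceeds that of $x$ by $d$. On average, $e^{\eta R_t^s(x)}$ then grows by a factor of about $1+\eta d$. The update moves weight towards $x$, and the reciprocal of its weight shrinks by a factor of about $1-\eta d$. The first-order effects cancel. What remains is of order $\eta^2$ times the sum in Lemma~\ref{lem:cover}.

Since $w_{T+1}^s(x)\le1$, Lemma~\ref{lem:super} bounds an exponential moment of the true regret, and the theorem follows.

\begin{restatable}{theorem}{thMain}\label{th:main}
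Let $T\ge2$ and $\delta\in(0,1)$, and run Algorithm~\ref{alg} with $K=\lceil\sqrt T\rceil$ and $\eta=\beta=1/\sqrt T$. With probability at least $1-\delta$,
\[
R_T\le\sqrt T\,\Big(14+24\log(\sqrt T+2)+4\log\frac2\delta\Big)=\gO\Big(\sqrt T\log\frac T\delta\Big).
\]
\end{restatable}

This is Theorem~4.3 of \citet{vischi}, with explicit constants. The three proofs are in Appendix~\ref{app:lob}.

The assumption $F(0)=0$ serves only to make the loss at $x=0$ computable in every round. The proofs need just that the indicator $O_t(x)$ is a function of the two draws and equals $1$ on $[B_t,A_t]$. If one sets $O_t(x)=\ind{x\in[B_t,A_t]}$ in~\eqref{eq:est}, the same bound therefore holds for every $F$.

\appendix
\section*{Appendix}

The proofs follow the order of the statements:
\begin{itemize}
    \item Appendix~\ref{app:warm} proves the reduction of Section~\ref{sec:warm}.
    \item Appendix~\ref{app:lob} proves the two lemmas and the theorem of Section~\ref{sec:lob}.
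\end{itemize}

\section{Warm up}\label{app:warm}

\lemReduce*
\begin{proof}
We have $U_t^A(z)-U_t^B(z)=z-M_t$ for all $z$. So when $X_t^B>X_t^A$, exchanging the two proposals raises $U_t$ by $X_t^B-X_t^A$. In every round, therefore, $U_t(A_t,B_t)\ge U_t^A(X_t^A)+U_t^B(X_t^B)$.

Let $\mu=\frac1T\sum_tM_t$, so that $\frac1T\sum_tU_t(a,b)=(a-\mu)(1-F(a))+(\mu-b)F(b)$. Replacing $a$ by $\max\{a,\mu\}$ and $b$ by $\min\{b,\mu\}$ does not decrease this quantity, so it suffices to consider comparators with $b\le\mu\le a$. Round $a$ down to $a'\in\gG_A$ and $b$ up to $b'\in\gG_B$. Since $F$ takes values in $[0,1]$ and is nondecreasing,
\[
\frac1T\sum_t\big(U_t^A(a')+U_t^B(b')\big)\ \ge\ (a-\mu)(1-F(a'))+(\mu-b)F(b')-\frac2K\ \ge\ \frac1T\sum_tU_t(a,b)-\frac2K.
\]
Combining the two bounds and substituting $U_t^s=1-2\bar\ell_t^s$, the regret against $(a,b)$ is at most $2T/K+2R_T^A(a')+2R_T^B(b')$.
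\end{proof}

\section{The Limit Order Book Case}\label{app:lob}

In the proofs of the two lemmas we fix $t$ and $s$ and drop them from $w,\ell,\bar\ell,\hat\ell,O$ and $Q$. We write $X$ for the draw of side $s$ and $Y$ for the other draw. Given $\gF_t$, the functions $w,\bar\ell,Q$ are fixed, and $X,Y,V_t$ are independent.

\lemCover*
\begin{proof}
Let $G(x)=\Prob_t(X\le x)$ and $H(x)=\Prob_t(X\ge x)$. The events $\{X\le x\le Y\}$ and $\{Y<x\le X\}$ are disjoint, and each implies $O(x)=1$. Hence
\[
Q(x)\ \ge\ \Prob_t(Y\ge x)\,G(x)+\Prob_t(Y<x)\,H(x)\ \ge\ \min\{G(x),H(x)\}.
\]
It follows that
\[
\sum_x\frac{w(x)}{Q(x)+\gamma}\ \le\ \sum_x\frac{w(x)}{G(x)+\gamma}+\sum_x\frac{w(x)}{H(x)+\gamma}\ \le\ 2\int_0^1\frac{dr}{r+\gamma}\ =\ 2\log\Big(1+\frac1\gamma\Big).
\]
Indeed, the intervals $[G(x)-w(x),G(x)]$ tile $[0,1]$, and so do the intervals $[H(x)-w(x),H(x)]$. Both sums in the middle are thus lower Riemann sums of the integral.
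\end{proof}

\lemSuper*
\begin{proof}
Put $h=\eta\hat\ell$, and let $\Delta=\sum_yw(y)(1-e^{-h(y)})\in[0,1)$ be the weight removed by the update before normalization. Then $w_{t+1}^s(x)=w(x)e^{-h(x)}/(1-\Delta)$, so
\[
S_t=S_{t-1}\,e^{-\eta\bar\ell(x)-C\eta^2}\,\Gamma,\qquad\text{where}\quad\Gamma=e^{\eta\bar\ell(X)}\,e^{h(x)}\,(1-\Delta).
\]
As $1+z\le e^z$, it suffices to prove that $\E_t[\Gamma]\le1+\eta\bar\ell(x)+C\eta^2$.

The three factors of $\Gamma$ are dependent, so we bound their product by a sum. Since $1\le e^{\eta\bar\ell(X)}\le e^\eta$ and $e^{h(x)}\ge1$,
\begin{equation}\label{eq:sum}
\Gamma\ \le\ e^{\eta\bar\ell(X)}e^{h(x)}-\Delta\ \le\ e^{\eta\bar\ell(X)}+e^\eta\big(e^{h(x)}-1\big)-\Delta.
\end{equation}
At every grid point we have $h=\eta O\ell/(Q+\eta)$ with $O\ell\in[0,1]$ and $Q>0$, so $h\in[0,1)$. The inequalities $e^{-h}\ge1-h$ and $e^h\ge1+h$ give
\begin{equation}\label{eq:scalar}
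e^h-1\le\frac{h}{1-h}\le\frac{\eta\,O\ell}{Q},\qquad\qquad 1-e^{-h}\ge\frac{h}{1+h}\ge\frac{\eta\,O\ell}{Q+2\eta}.
\end{equation}
Moreover, $\E_t[O(y)\ell(y)]=Q(y)\bar\ell(y)$, because $O(y)$ depends only on $(X,Y)$ and $\ell(y)$ only on $(M_t,V_t)$. Writing $L=\sum_yw(y)\bar\ell(y)$, the three terms of~\eqref{eq:sum} therefore satisfy
\begin{align*}
\E_t\big[e^{\eta\bar\ell(X)}\big]&\ \le\ 1+\eta L+\eta^2,\\
e^\eta\,\E_t\big[e^{h(x)}-1\big]&\ \le\ e^\eta\,\eta\bar\ell(x)\ \le\ \eta\bar\ell(x)+2\eta^2,\\
\E_t[\Delta]&\ \ge\ \eta\sum_yw(y)\bar\ell(y)\Big(1-\frac{2\eta}{Q(y)+2\eta}\Big)\ \ge\ \eta L-4\eta^2\log\Big(1+\frac1\eta\Big).
\end{align*}
The first two lines use $e^z\le1+z+z^2\le1+2z$ for $z\in[0,1]$. The third uses $\bar\ell\le1$ and Lemma~\ref{lem:cover} with $\gamma=2\eta$. On substituting into~\eqref{eq:sum}, the terms $\eta L$ cancel, leaving $\E_t[\Gamma]\le1+\eta\bar\ell(x)+C\eta^2$.
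\end{proof}

\thMain*
\begin{proof}
Fix $s$ and $x\in\gG_s$. We have $w_{T+1}^s(x)\le1$ and $S_0=K+1$, so Lemma~\ref{lem:super} gives
\[
\E\big[e^{\eta R_T^s(x)-C\eta^2T}\big]\le\E[S_T]\le K+1.
\]
By Markov's inequality, the bound
\[
R_T^s(x)\le C\eta T+\frac1\eta\log\frac{2(K+1)^2}{\delta}
\]
fails with probability at most $\delta/(2(K+1))$. With probability at least $1-\delta$, it thus holds for all $2(K+1)$ pairs $(s,x)$. On that event, Lemma~\ref{lem:reduce} yields
\[
R_T\le\frac{2T}{K}+4C\eta T+\frac4\eta\log\frac{2(K+1)^2}{\delta}.
\]
Finally, $T/K\le\eta T=1/\eta=\sqrt T$, while $K+1\le\sqrt T+2$ and $C\le3+4\log(\sqrt T+2)$. These give the stated bound.
\end{proof}

\end{document}
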